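\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\diff}{\,\textnormal{d}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
    \vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Space-time metamorphosis with rough velocities and rough images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Space-time Metamorphosis with Rough Data}
\institute{}
\maketitle

\begin{abstract}
The inner problem of space-time metamorphosis asks for the path between two
images that has the smallest material derivative along a given velocity. Bock
and Cotter showed that it is well-posed for spatially Lipschitz velocities and
$H^{1/2}$ images. On the torus, we prove well-posedness in a weighted norm for
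all $L^2$ images and all square-integrable velocities with divergence in
$L^1(L^\infty)$. If the velocity is also bounded, conforming finite elements on
extruded meshes are uniformly stable and converge. For $H^m$ velocities,
$m>d/2+1$, we prove a regularity theorem with the optimal range of exponents.
For sufficiently regular velocities, elements of degree $k$ converge with order
$sk/(k+1)$ for images of smoothness $s\le k+1$, provided the data are filtered
when the mesh is simplicial. For $0<s<k+1$ this order is exact if the velocity
is smooth and transversal to the mesh. Finally, for $d\le3$ we bound the error
in the minimal energy of a conforming discretization of the full registration
problem.
\keywords{Metamorphosis \and Least squares \and Finite element method.}
\end{abstract}

\section{Introduction}

\emph{Metamorphosis} \cite{TY1,TY2} compares two images by transporting one of
them along a flow while allowing its intensity to change, and charging for both.
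Unlike purely diffeomorphic matching \cite{DGM}, it can join images of different
topology. Bock and Cotter \cite{BC} formulated the model in an Eulerian
space-time frame and discretized it by finite elements. This paper strengthens
the well-posedness theorem on which their method rests and determines the
accuracy of the method.

We begin with some notation. Let $\omega=\mathbb R^d/\mathbb Z^d$,
$\Omega=\omega\times(0,1)$ and $\Gamma=\omega\times\{0,1\}$. The norm and inner
product of $L^2(\omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and a
subscript $U\subset\Omega$ indicates those of $L^2(U)$. We abbreviate
$L^p(0,1;Y(\omega))$ to $L^p(Y)$. Template and target form a pair $g=(I_0,I_1)$,
with $\|g\|^2=\|I_0\|^2+\|I_1\|^2$. For a velocity $u$ we put $\bbf=(u,1)$,
$\nabla_t=(\nabla,\partial_t)$ and $D=\bbf\cdot\nabla_t$. Given a Hilbert space
$V$ of vector fields and $\sigma>0$, the registration problem is
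\begin{equation}\label{eq:meta}
\inf_{u,I}\ \frac12\int_0^1\|u\|_V^2\diff t+\sigma^{-2}\|DI\|_\Omega^2
\qquad\text{subject to}\quad I|_\Gamma=g .
\end{equation}
The minimization in $I$ for fixed $u$ is the \emph{inner problem}, and the
remaining minimization in $u$ is the \emph{outer problem}.

The main theorem of \cite{BC} states that for $u\in L^2(W^{1,\infty})$ and
$I_0,I_1\in H^{1/2}$ the inner problem has a unique solution, with
$\|I\|_\Omega+\|DI\|_\Omega\lesssim\|g\|$. The proof integrates along the flow
of $u$. Convergence rates are examined there by experiment, while a regularity
theorem and a convergence analysis for the velocity are left open. We prove the
following.
\begin{enumerate}
\item The inner problem is well-posed for all $L^2$ images as soon as
$u\in L^2(\Omega)$ and $\diver u\in L^1(L^\infty)$ (theorem \ref{thm:main}). No
flow is needed. The estimate controls $\max_t\|I(t)\|$ and the energy with
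weight $t(1-t)$. For Lipschitz velocities the weight can be dropped, which
recovers the theorem of \cite{BC}. In general its exponent cannot be lowered,
and the condition on $\diver u$ cannot be replaced by $u\in L^\infty(W^{1,p})$
for any $p<\infty$.
\item If $u$ is also bounded, the finite element method on extruded meshes
satisfies an estimate of the same form uniformly in the mesh size $h$, and
converges for all $L^2$ images (theorem \ref{thm:stab}).
\item For $u\in L^2(H^m)$ with an integer $m>d/2+1$, the solution inherits $H^s$
regularity from the images for $s\le m-1$, and in general no further (theorem
\ref{thm:reg}).
\item Given enough regularity of $u$ in space and time, elements of degree $k$
have error $O(h^{sk/(k+1)})$ for $H^s$ images, $s\le k+1$ (theorem
\ref{thm:upper}). On simplicial meshes this uses filtered data. If $u$ is smooth
and transversal to the mesh, there is a matching lower bound for each individual
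pair of images. For bounded $BV$ images with an edge the $L^2$ order is then
exactly $k/(2k+2)$ (theorem \ref{thm:lower}).
\item For $d\le3$ and $V=H^3$, a conforming discretization of \eqref{eq:meta}
gives the minimal energy up to $O(h^s)$ for $H^s$ images, $s\le2$ (theorem
\ref{thm:outer}).
\end{enumerate}
Section \ref{sec:inner} treats the inner problem, section \ref{sec:outer} the
outer problem, and section \ref{sec:summary} lists what remains open.

We now place these results in the literature. Space-time least squares for
advection and the associated Poincar\'e inequality go back to \cite{PA,AP}. For
regular fields, De Sterck et al.\ \cite{DMMO} identified the traces of the graph
space as weighted $L^2$ functions and studied discontinuous solutions
numerically. The closest work on rough fields is that of Besson and Pousin
\cite{BP}, who solve the least-squares inflow problem for bounded velocities
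with bounded divergence in the completion of the smooth functions. We use that
space. Their Hilbert space argument applies to data with an extension of finite
energy, and the new point in theorem \ref{thm:main} is an estimate by the $L^2$
norm of the data alone. Weighting the energy by the distance to the boundary is
borrowed from the $L^2$ theory of uniformly elliptic equations \cite{Ch}. The
uniqueness theorems for the transport equation itself in \cite{DL,Am,Hu} require
a derivative of $u$, and uniqueness fails for some of the fields we allow
\cite{De}.

On the discrete side, the order $h^k$ for smooth solutions is classical
\cite{BG}, and the exponent $k/(k+1)$ is familiar from difference schemes with
rough data \cite{BTW}. The corrected test function in theorem \ref{thm:stab} is
in the spirit of superapproximation \cite{NS}. Theorem \ref{thm:lower} is an
inverse theorem in the tradition of \cite{Wi}, and its last iteration is that of
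\cite{BL}. Convergence of \emph{time-discrete} metamorphosis is proved in
\cite{BER,ENR}. We know of no earlier uniform stability estimate or lower bound
of the kind given here.

\section{Variational Space-time Method}

The following assumption is in force throughout.

\begin{assumption}\label{ass1}
$u\in L^2(\Omega)^d$, and $\lambda(t)=\|\diver u(t)\|_{L^\infty}$ satisfies
$\Lambda=\int_0^1\lambda\diff t<\infty$.
\end{assumption}

For non-smooth $f$ we read $Df$ as the distribution
$\partial_tf+\diver(uf)-f\diver u$. Let $G$ be the completion of
$C^\infty(\bar\Omega)$ in the \emph{graph norm}
$\|f\|_G^2=\|f\|_\Omega^2+\|Df\|_\Omega^2$, and put
$a(f,w)=\langle Df,Dw\rangle_\Omega$. The next lemma contains the trace and
Poincar\'e inequalities, cf.\ \cite{AP,BP}.

\begin{lemma}\label{lem:G}
$G$ embeds continuously in $C([0,1];L^2(\omega))$. For $f\in G$ the function
$\mu(t)=\|f(t)\|^2$ is absolutely continuous, and
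\begin{align}
|\mu'-2\langle f,Df\rangle|&\le\lambda\mu,\label{eq:mass}\\
\|f(t)\|&\le e^{\Lambda/2}\Big(\|f(s)\|+\Big|\int_s^t\|Df\|\Big|\Big),
\qquad s,t\in[0,1].\label{eq:poinc}
\end{align}
Moreover, $C_c^\infty(\Omega)$ is dense in $G_0=\{f\in G: f|_\Gamma=0\}$.
\end{lemma}
\begin{proof}
For smooth $f$ we have $\mu'=2\langle f,Df\rangle+\int_\omega f^2\diver u$. This
gives \eqref{eq:mass}, and \eqref{eq:poinc} follows by Gronwall's lemma.
Averaging \eqref{eq:poinc} over $s$ shows that a Cauchy sequence $f_n$ for the
graph norm has a limit $f$ in $C([0,1];L^2)$. Then $Df_n\to Df$ as
distributions, so $G$ is a space of functions, and both inequalities pass to the
limit.

Let $f\in G_0$. By \eqref{eq:poinc},
$\delta^{-2}\int_0^{2\delta}\|f\|^2\lesssim\int_0^{2\delta}\|Df\|^2\to0$, and
likewise at $t=1$. Hence $f$ is a limit in $G$ of functions $\psi f$ with
$\psi\in C_c^\infty(0,1)$, and $\psi f=\lim\psi f_n$. \qed
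\end{proof}

By mollification, $G$ contains the Lipschitz functions, and it contains
$H^1(\Omega)$ if $u$ is bounded. We shall measure paths of images in the norm
\[
\tn{f}=\max_{t\in[0,1]}\|f(t)\|
+\Big(\int_0^1t(1-t)\|Df\|^2\diff t\Big)^{1/2}.
\]
By \eqref{eq:poinc}, $\tn f+\|f\|_G\lesssim\|f(0)\|+\|Df\|_\Omega$ on $G$.
Unless stated otherwise, implicit constants may depend on $u$, $d$, the
polynomial degree and the regularity of the meshes, but not on $h$ or $g$.

\subsection{Inner Problem}\label{sec:inner}

\begin{definition}\label{def:sol}
A \emph{solution of the inner problem} is a function
$I\in C([0,1];L^2(\omega))$ with $I|_\Gamma=g$, such that $\psi I\in G$ for all
$\psi\in C_c^\infty(0,1)$ and
\begin{equation}\label{eq:inner}
a(I,w)=0\qquad\forall w\in C_c^\infty(\Omega).
\end{equation}
\end{definition}

By lemma \ref{lem:G}, a function $I\in G$ with trace $g$ is a solution exactly
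when it minimizes $\|DI\|_\Omega$ among such functions.

\subsubsection{Analytical Solution}

Suppose first that $u\in L^2(W^{1,\infty})$. Let $\varphi_t$ be its flow, and put
\[
\Phi_t=\det\nabla\varphi_t=\exp\int_0^t(\diver u_s)\circ\varphi_s\diff s,\qquad
\gamma_t=\int_0^t\frac{\diff s}{\Phi_s},\qquad
\theta_t=\frac{\gamma_t}{\gamma_1}.
\]
Bock and Cotter \cite{BC} found the formulas
\begin{equation}\label{eq:formula}
I(t)\circ\varphi_t=(1-\theta_t)I_0+\theta_t\,I_1\circ\varphi_1,\qquad
z(t)\circ\varphi_t=\frac{I_1\circ\varphi_1-I_0}{\gamma_1\Phi_t}.
\end{equation}
We check that their setting is a special case of ours.

\begin{proposition}\label{prop:lip}
Let $u\in L^2(W^{1,\infty})$. Then
$G=\{f\in L^2(\Omega):Df\in L^2(\Omega)\}$. For $g\in L^2(\omega)^2$,
\eqref{eq:formula} defines a solution $I\in G$ with $DI=z$,
$\|I\|_G\lesssim\|g\|$ and
\begin{equation}\label{eq:green}
\langle z,Df\rangle_\Omega=\langle z(1),f(1)\rangle-\langle z(0),f(0)\rangle
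\qquad\forall f\in G .
\end{equation}
\end{proposition}
\begin{proof}
Let $f,Df\in L^2(\Omega)$ and let $f_\delta$ be a mollification in space. By the
commutator lemma \cite[Lemma II.1]{DL}, $r_\delta=Df_\delta-(Df)_\delta$
satisfies $\|r_\delta(t)\|\lesssim\|\nabla u(t)\|_{L^\infty}\|f(t)\|$ and
$\|r_\delta(t)\|\to0$ for almost every $t$. The function $f_\delta$ is smooth in
space and absolutely continuous in time, so it satisfies \eqref{eq:poinc}. Hence
$f\in L^\infty(L^2)$. It follows that $r_\delta\to0$ in $L^2(\Omega)$ and that
$f_\delta\in H^1(0,1;C^1(\omega))\subset G$. Thus $f\in G$.

Since $e^{-\Lambda}\le\Phi_t\le e^\Lambda$, we have
$\|I(t)\|+\|z(t)\|\lesssim\|g\|$. For $w\in C_c^\infty(\Omega)$, a change of
variables gives
\[
\int_\Omega I\,(\partial_tw+\diver(uw))
=\int_\Omega (I\circ\varphi)\,\partial_t(\Phi\;w\circ\varphi)
=-\int_\Omega zw ,
\]
so $DI=z$. Finally, $\Phi_t\,z(t)\circ\varphi_t$ is independent of $t$ and
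$(Df)\circ\varphi=\partial_t(f\circ\varphi)$. This gives \eqref{eq:green} for
smooth $f$, and then for all $f\in G$. \qed
\end{proof}

For the regularity theorem we use three standard facts, in which $m>d/2+1$ is an
integer.
\begin{itemize}
\item Composition with $\varphi_t^{\pm1}$ is bounded on $H^r$, $0\le r\le m$,
with a norm controlled by $\|u\|_{L^1(H^m)}$ \cite[Chapter 3]{BCD}, \cite{BV}.
\item $H^{r_1}\cdot H^{r_2}\subset H^r$ if $0\le r\le r_1,r_2$ and
$r_1+r_2-r>d/2$. Smooth functions act boundedly on $H^r$ for $r>d/2$
\cite[Chapter 2]{BCD}.
\item The $H^m$ diffeomorphisms form a topological group, which acts
continuously on $H^m$ by composition \cite{IKT}.
\end{itemize}
Regularity in time requires a further assumption, in which $k\ge1$ is an integer.

\begin{assumption}\label{ass2}
For some integer $m>d/2+1$ with $m\ge k+2$, we have
$\partial_t^ju\in L^\infty(H^{m-j})$ for $0\le j\le k$.
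\end{assumption}

We show in section \ref{sec:outer} that optimal velocities satisfy this with
$k=1$.

\begin{theorem}[Regularity]\label{thm:reg}
Let $m>d/2+1$ be an integer, let $u\in L^2(H^m)$, and let $I,z$ be given by
\eqref{eq:formula}.
\begin{enumerate}
\item[(a)] For $0\le s\le m-1$ and $t\in[0,1]$,
\[
\|I(t)\|_{H^s}+\|z(t)\|_{H^s}\lesssim\|g\|_{H^s},
\]
uniformly for $u$ in bounded subsets of $L^2(H^m)$. For $t_1<t_2$ the map
$g\mapsto(I(t_1),I(t_2))$ is an isomorphism of $(H^s)^2$, uniformly for
$t_2-t_1$ bounded below.
\item[(b)] Under assumption \ref{ass2},
$\|I\|_{H^{k+1}(\Omega)}+\|z\|_{H^{k+1}(\Omega)}\lesssim\|g\|_{H^{k+1}}$.
\item[(c)] There is $u\in C([0,1];H^m)$ such that, for $I_0=0$ and $I_1=1$, we
have $I(t)\notin H^s$ for all $s>m-1$ and $t\in[\frac14,\frac34]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By the first fact, $\log\Phi_t$ is bounded in $H^{m-1}$. By the second, so
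are $1/\Phi_t$, $1/\gamma_1$ and $\theta_t$, and these are multipliers of $H^s$.
This gives the estimate. The same holds for $1/(\theta_{t_2}-\theta_{t_1})$,
because $\theta_{t_2}-\theta_{t_1}\ge e^{-2\Lambda}(t_2-t_1)$. We may therefore
solve \eqref{eq:formula} at the times $t_1,t_2$ for $I_0$ and
$I_1\circ\varphi_1$.

(b) We have $\partial_tI=z-u\cdot\nabla I$ and, by \eqref{eq:green},
$\partial_tz=-\diver(uz)$. We claim that $\partial_t^jI$ and $\partial_t^jz$ are
bounded in $L^\infty(H^{k+1-j})$ for $j\le k+1$. The case $j=0$ is (a). To pass
from $j\le k$ to $j+1$, differentiate the two equations $j$ times in $t$, and
use $H^{m-i}\cdot H^{r+i}\subset H^r$ for $0\le i\le j$ and $r\in\{k-j,k+1-j\}$.

(c) Take a periodic $f\in H^m$ of one variable that lies in no $H^r$ with $r>m$
and has $\|f'\|_{L^\infty}$ small. The maps $\varphi_t(x)=x+tf(x_1)e_1$ are the
flow of $u_t=(f\circ\varphi_t^{-1})e_1$, and $u\in C([0,1];H^m)$ by the third
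fact. Here $I(t)\circ\varphi_t=\theta_t=\Theta_t(f')$, where
\[
\Theta_t(y)=\frac{\log(1+ty)}{\log(1+y)}=t+\frac{t(1-t)}2\,y+O(y^2).
\]
For $t\in[\frac14,\frac34]$, $\Theta_t$ is a smooth diffeomorphism on a fixed
neighbourhood of $0$. If $I(t)\in H^s$ with $m-1<s\le m$, then
$\theta_t\in H^s$ and so $f'\in H^s$, a contradiction. \qed
\end{proof}

\subsubsection{Primal Formulation}

Under assumption \ref{ass1} alone there need not be a unique flow, and
\eqref{eq:formula} is unavailable. We use instead the monotonicity of
$\langle I,DI\rangle$ in time.

\begin{theorem}[Existence, uniqueness and stability]\label{thm:main}
Under assumption \ref{ass1}, the inner problem has a unique solution $I$ for
every $g\in L^2(\omega)^2$. It satisfies
\begin{equation}\label{eq:main}
\max_t\|I(t)\|\le e^{\Lambda/2}\max_{j=0,1}\|I_j\|,\qquad
\int_0^1t(1-t)\|DI\|^2\diff t\le\frac{e^\Lambda}2\|g\|^2 .
\end{equation}
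If $g$ is the trace of an element of $G$, then $I\in G$. If
$u\in L^2(W^{1,\infty})$, this is the case for every $g$, and
$\|I\|_G\lesssim\|g\|$.
\end{theorem}
\begin{proof}
Let $I$ be any solution, and put $\mu=\|I\|^2$ and $F=\langle I,DI\rangle$. For
$\psi\in C_c^\infty(0,1)$, the function $\psi I$ is a limit in $G$ of smooth
functions supported in a fixed compact subset of $\Omega$. It is therefore
admissible in \eqref{eq:inner}, which gives
\[
\int_0^1\big(\psi\|DI\|^2+\psi'F\big)\diff t=0 .
\]
Thus $F'=\|DI\|^2\ge0$, and there is $t_*\in[0,1]$ with $F\le0$ on $(0,t_*)$ and
$F\ge0$ on $(t_*,1)$.

On $(0,t_*)$, \eqref{eq:mass} gives $\mu'+2|F|\le\lambda\mu$. We apply
Gronwall's lemma from a time $s>0$ and let $s\to0$, using the continuity of
$\mu$. On $(t_*,1)$ we argue backwards from $t=1$. The result is
\begin{align*}
\mu(t)+2\int_0^t|F|&\le e^\Lambda\|I_0\|^2\qquad(t\le t_*),\\
\mu(t)+2\int_t^1|F|&\le e^\Lambda\|I_1\|^2\qquad(t\ge t_*).
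\end{align*}
This proves the first estimate in \eqref{eq:main}. Since
$|\int_s^{t_*}F'|\le|F(s)|$, Fubini's theorem gives
\[
\int_0^{t_*}tF'\diff t+\int_{t_*}^1(1-t)F'\diff t\le\int_0^1|F|
\le\frac{e^\Lambda}2\|g\|^2,
\]
which proves the second. Uniqueness follows by linearity.

Suppose that $g$ is the trace of $f\in G$. By \eqref{eq:poinc}, $a$ is coercive
on $G_0$, so there is $\xi\in G_0$ with $a(f+\xi,w)=0$ for all $w\in G_0$. Then
$I=f+\xi$ is a solution. This covers smooth $g$, with $f=(1-t)I_0+tI_1$. For
general $g$, take smooth $g^n\to g$ in $L^2$. By \eqref{eq:main} the solutions
$I^n$ are Cauchy for $\tn\cdot$. Hence they converge in $C([0,1];L^2)$, each
$\psi I^n$ converges in $G$, and the limit is a solution. The last assertion is
proposition \ref{prop:lip}. \qed
\end{proof}

We now discretize, using continuous elements of degree $k\ge1$ on shape-regular,
quasi-uniform meshes of size $h\le1$. We consider two kinds.
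\begin{itemize}
\item On a \emph{simplicial} mesh of $\Omega$, the functions in $G_h$ have total
degree at most $k$ on each cell.
\item An \emph{extruded} mesh is the product of a simplicial mesh of $\omega$
and the intervals $T_n=(t_{n-1},t_n)$, where $t_n=n\tau$, $\tau=1/N\asymp h$ and
$N\ge2$. On each cell, the functions in $G_h$ have degree at most $k$ in $x$ and
at most $k$ in $t$.
\end{itemize}
Given $g_h$ in the trace space of $G_h$, the discrete solution $I_h$ minimizes
$\|Dv\|_\Omega$ among $v\in G_h$ with $v|_\Gamma=g_h$. It exists and is unique
by \eqref{eq:poinc}, and $a(I_h,w)=0$ for $w\in G_h\cap G_0$. If $I\in G$,
Galerkin orthogonality gives
\begin{equation}\label{eq:cea}
\|D(I-I_h)\|_\Omega\le\|D(I-v)\|_\Omega
\qquad\forall v\in G_h\text{ with }v|_\Gamma=g_h .
\end{equation}

Let $P_h$ be the $L^2(\Gamma)$ projection onto the trace space. There is an
operator $\Pi$ with values in $G_h$ such that
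\begin{equation}\label{eq:interp}
(\Pi f)|_\Gamma=P_h(f|_\Gamma),\qquad
\|f-\Pi f\|_{H^1(\Omega)}\lesssim h^k\|f\|_{H^{k+1}(\Omega)} .
\end{equation}
Indeed, a standard quasi-interpolant \cite{EG} has error $O(h^k)$ in
$H^1(\Omega)$ and $O(h^{k+1/2})$ in $L^2(\Gamma)$. Resetting its nodal values on
$\Gamma$ to those of $P_h(f|_\Gamma)$ changes it by $O(h^k)$ in $H^1(\Omega)$.

The proof of theorem \ref{thm:main} does not apply directly to $I_h$, since
$\psi I_h\notin G_h$. On extruded meshes the defect involves only the leading
coefficient of $I_h$ in time, and \eqref{eq:mass} controls this coefficient.

\begin{theorem}[Uniform discrete stability]\label{thm:stab}
Let $u\in L^\infty(\Omega)^d$ satisfy assumption \ref{ass1}, and let the meshes
be extruded. Then
\[
\tn{I_h}\lesssim\|g_h\|,
\]
with a constant that depends on $u$ only through $\Lambda$ and
$\|u\|_{L^\infty}$. If $g_h\to g$ in $L^2$ as $h\to0$, then $\tn{I-I_h}\to0$.
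\end{theorem}
\begin{proof}
Write $v=I_h$, $A=\|g_h\|$, $\mu=\|v\|^2$ and
\[
e_n=\tau\int_{T_n}\|Dv\|^2,\qquad M_n=\sup_{T_n}\mu,\qquad
\lambda_n=\int_{T_n}\lambda .
\]
Compare $v$ with the extension of $g_h$ that decays linearly to zero across
$T_1$ and $T_N$. The inverse inequality gives the first of the bounds
\begin{equation}\label{eq:crude}
\sum_ne_n\lesssim A^2,\qquad
M_n\lesssim\min\{\mu(t_{n-1}),\mu(t_n)\}+e_n ,
\end{equation}
and \eqref{eq:poinc} gives the second.

\emph{Step 1: the leading coefficient.} On $T_n$ put $s=(t-t_{n-1})/\tau$, and
let $c_n(x)$ be the coefficient of $s^k$ in $v$. Then $\mu$ is a polynomial in
$s$ of degree at most $2k$, in which $s^{2k}$ has coefficient $\|c_n\|^2$. By
equivalence of norms on polynomials modulo constants, and by \eqref{eq:mass},
\[
\|c_n\|^2\lesssim\int_{T_n}|\mu'|\le2(e_nM_n)^{1/2}+\lambda_nM_n .
\]
Put $q=\tau s^k(s-1)c_n$ on $T_n$ and $r_n=\int_{T_n}\langle Dv,Dq\rangle$. The
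inverse inequality gives $\|Dq(t)\|\lesssim\|c_n\|$, so
\begin{equation}\label{eq:rn}
|r_n|\lesssim e_n^{1/2}\|c_n\|\lesssim e_n^{3/4}M_n^{1/4}+e_n+\lambda_nM_n .
\end{equation}

\emph{Step 2: a monotone flux.} Define
$F_n=\tau^{-1}\big(\int_{T_n}\langle v,Dv\rangle-r_n\big)$. By \eqref{eq:mass}
and \eqref{eq:rn},
\begin{equation}\label{eq:dmass}
|\mu(t_n)-\mu(t_{n-1})-2\tau F_n|\lesssim e_n^{3/4}M_n^{1/4}+e_n+\lambda_nM_n .
\end{equation}
Let $\psi$ be the hat function in time at $t_n$, $0<n<N$. In $\psi v-\psi'q$ the
terms of degree $k+1$ in $s$ cancel, and $q$ vanishes at every time level. So
this function lies in $G_h\cap G_0$, and testing with it gives
\[
F_n+\int_{T_n}s\|Dv\|^2=F_{n+1}-\int_{T_{n+1}}(1-s)\|Dv\|^2 .
\]
Call the common value $y_n$. Define $y_N$ by the left-hand side and $y_0$ by the
right-hand side. Then
\begin{equation}\label{eq:mono}
y_{n-1}\le F_n\le y_n,\qquad \tau(y_n-y_{n-1})=e_n\qquad(1\le n\le N).
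\end{equation}

\emph{Step 3: summation.} Suppose that $n\ge1$ and $y_n\le0$. For $j\le n$,
\eqref{eq:mono} gives $F_j\le-|y_j|$, and
\[
\sum_{j=1}^n(j-1)e_j=\tau\sum_{j=1}^n(y_n-y_j)\le\tau\sum_{j=1}^n|y_j| .
\]
We sum \eqref{eq:dmass} over $1\le j\le n$ and use Young's inequality in the
form $Ce_j^{3/4}M_j^{1/4}\le je_j+C'j^{-3}M_j$. The terms $(j-1)e_j$ are
absorbed by the last display. With \eqref{eq:crude} we obtain
\[
\mu(t_n)+\tau\sum_{j=1}^n|y_j|
\lesssim A^2+\sum_{j=1}^n(j^{-3}+\lambda_j)\mu(t_{j-1}).
\]
The same inequality holds for all smaller $n$, and
$\sum_j(j^{-3}+\lambda_j)\le2+\Lambda$. By the discrete Gronwall lemma the
left-hand side is $\lesssim A^2$. If $n<N$ and $y_n\ge0$, the same argument with
time reversed gives $\mu(t_n)+\tau\sum_{j=n}^{N-1}|y_j|\lesssim A^2$. Together
with \eqref{eq:crude}, these bounds give
\[
\max_t\mu(t)+\tau\sum_{n=1}^{N-1}|y_n|\lesssim A^2 .
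\]
Put $\nu_n=\min\{n-1,N-n\}$, so that $t(1-t)\le\tau(1+\nu_n)$ on $T_n$. Since
$\nu_1=\nu_N=0$ and $|\nu_{n+1}-\nu_n|\le1$, summation by parts yields
\[
\int_0^1t(1-t)\|Dv\|^2\le\sum_ne_n+\tau\sum_n\nu_n(y_n-y_{n-1})
\le\sum_ne_n+\tau\sum_{n=1}^{N-1}|y_n|\lesssim A^2 .
\]

\emph{Step 4: convergence.} By the estimate just proved and \eqref{eq:main}, it
suffices to treat smooth $g$ and $g_h=P_hg$. Then $I\in G$, and by lemma
\ref{lem:G} it is a limit in $G$ of smooth functions $f$ with trace $g$. Taking
$\Pi f$ in \eqref{eq:cea} gives
$\limsup_{h\to0}\|D(I-I_h)\|_\Omega\le\|D(I-f)\|_\Omega$, which is arbitrarily
small. Now apply \eqref{eq:poinc}. \qed
\end{proof}

To state rates we need a measure of the smoothness of the images. Write
$\langle n\rangle=(1+|n|^2)^{1/2}$ for $n\in\mathbb Z^d$. For $0<\delta\le1$ let
$R_\delta$ be the truncation of Fourier series to
$\langle n\rangle\le1/\delta$, and put
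\[
\kappa(\delta)^2=\sum_n\min\{1,\delta\langle n\rangle\}^{2k+2}|\hat g(n)|^2,
\qquad \eps=h^{k/(k+1)} .
\]
Comparing Fourier coefficients shows that
\begin{equation}\label{eq:K}
\begin{aligned}
\kappa(\delta)&\asymp\|g-R_\delta g\|+\delta^{k+1}\|R_\delta g\|_{H^{k+1}}\\
&\asymp\inf_{g'}\big(\|g-g'\|+\delta^{k+1}\|g'\|_{H^{k+1}}\big).
\end{aligned}
\end{equation}
The function $\kappa$ is nondecreasing and tends to $0$ with $\delta$, while
$\kappa(\delta)/\delta^{k+1}$ is nonincreasing and at least $\|g\|$. We have
$\kappa(\delta)\lesssim\delta^s\|g\|_{H^s}$ for $0\le s\le k+1$. For $0<s<k+1$,
the condition $\kappa(\delta)=O(\delta^s)$ characterizes the Besov space
$B^s_{2,\infty}$. This space contains $BV\cap L^\infty$ when $s=\frac12$,
because $\|f(\cdot+y)-f\|^2\le2|y|\,\|f\|_{L^\infty}|f|_{BV}$.

\begin{theorem}[Error estimate]\label{thm:upper}
Let assumption \ref{ass2} hold. Take $g_h=P_hR_\eps g$ on either kind of mesh,
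or $g_h=P_hg$ on extruded meshes. Then
\[
\tn{I-I_h}\lesssim\kappa(\eps).
\]
For $g_h=P_hR_\eps g$ we also have $\|I-I_h\|_G\lesssim\kappa(\eps)$.
\end{theorem}
\begin{proof}
Let $\tilde I$ be the solution with data $R_\eps g$. The function
$v=\Pi\tilde I$ has trace $P_hR_\eps g$. By proposition \ref{prop:lip}, theorem
\ref{thm:reg}(b), \eqref{eq:interp} and $h^k=\eps^{k+1}$,
\begin{equation}\label{eq:competitor}
\|I-v\|_G\lesssim\|g-R_\eps g\|+h^k\|R_\eps g\|_{H^{k+1}}\lesssim\kappa(\eps).
\end{equation}
By lemma \ref{lem:G} this also bounds $\|g-P_hR_\eps g\|$. The claims for
$g_h=P_hR_\eps g$ now follow from \eqref{eq:cea} and \eqref{eq:poinc}. On
extruded meshes, theorem \ref{thm:stab} shows that changing the data to $P_hg$
changes $I_h$ by at most $C\|g-R_\eps g\|$ in the norm $\tn\cdot$. \qed
\end{proof}

The method thus resolves the images at the scale $\eps$, which is much larger
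than $h$. We show that this is unavoidable unless the mesh follows the flow. Let
$U$ be an open set with closure in $\Omega$. We call the meshes
\emph{transversal in $U$} if there is $c_0>0$, independent of $h$, such that
$|\bbf\cdot n_\Sigma|\ge c_0$ on $\Sigma\cap U$ for every face $\Sigma$ with
unit normal $n_\Sigma$. On such meshes the single derivative $Dv$ controls $k+1$
spatial derivatives of $v\in G_h$, in the following sense.

\begin{lemma}\label{lem:rigid}
Let $u\in W^{k+1,\infty}(U)$, let the meshes be transversal in $U$, and let
$U'\Subset U$. For small $h$ and each $v\in G_h$ there is a smooth $\tilde v$
such that, for all $f\in H^{k+1}(U)$,
\[
\|v-\tilde v\|_{U'}+h^{k+1}\|\nabla^{k+1}\tilde v\|_{U'}\lesssim h\,Z(U),
\]
where $Z(B)=\|Dv-f\|_B+h^{k+1}\|f\|_{H^{k+1}(B)}+h^k\|v\|_B$.
\end{lemma}
\begin{proof}
We use repeatedly that, for polynomials of bounded degree, the $L^2$ norm on a
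cell is equivalent to that on any ball of radius $O(h)$ containing it.

Let $K,K'$ be cells near $U'$ with a common face $\Sigma$, and let $B\subset U$
be a ball of radius $O(h)$ containing both. Let $p,p'$ be the polynomials that
represent $v$ on $K,K'$. By continuity, $r=p'-p$ vanishes on the hyperplane of
$\Sigma$. Let $\bbf_0$ be the value of $\bbf$ at a point of $\Sigma$.
Integrating from the hyperplane along lines parallel to $\bbf_0$, and then using
the inverse inequality, we get
\[
\|r\|_B\lesssim h\|\bbf_0\cdot\nabla_tr\|_{K'}\lesssim h\|Dr\|_{K'}+h\|r\|_B .
\]
The last term is absorbed for small $h$.

On $K'$ we have $Dr=(Dv-f)-\phi$, where $\phi=Dp-f$. Replacing $\bbf$ and $f$ by
polynomial approximations of degree $k$ gives a polynomial $\pi$ of degree at
most $3k$ with
\[
\|\phi-\pi\|_B\lesssim h^{k+1}\big(\|\nabla_tp\|_B+\|f\|_{H^{k+1}(B)}\big)
\lesssim Z(B).
\]
Since $\phi=Dv-f$ on $K$, we have
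$\|\pi\|_{K'}\lesssim\|\pi\|_K\lesssim Z(B)$. Hence $\|\phi\|_{K'}\lesssim Z(B)$
and
\begin{equation}\label{eq:jump}
\|p'-p\|_B\lesssim hZ(B).
\end{equation}

Let $\tilde v=\rho_h*v$, where $\rho_h$ is a compactly supported space-time
mollifier of width $h$ that reproduces polynomials of degree $2k$. Let $K$ meet
$U'$, and let $B_K$ be an open ball of radius $O(h)$ containing the
$h$-neighbourhood of $K$. On $K$ we have $\tilde v-p=\rho_h*(v-p)$ and
$\nabla^{k+1}p=0$. Therefore
\[
\|v-\tilde v\|_K+h^{k+1}\|\nabla^{k+1}\tilde v\|_K\lesssim\|v-p\|_{B_K}.
\]
Every cell meeting $B_K$ is joined to $K$ by a chain of boundedly many cells
with common faces. By \eqref{eq:jump}, the right-hand side is $\lesssim hZ(B')$
for a larger ball $B'$ of radius $O(h)$. These balls have bounded overlap, so we
may square and sum over $K$. \qed
\end{proof}

We say that $I$ \emph{has an edge in $U$} if the following holds near some point
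of $U$, after relabelling the spatial coordinates. There is a continuous graph
$x_1=\chi(x_2,\dots,x_d,t)$ through the point, $I$ is continuous up to the graph
from either side, and the two limits at the point differ.

\begin{theorem}[Lower bounds]\label{thm:lower}
In the setting of theorem \ref{thm:upper}, let $u\in W^{k+1,\infty}(U)$, let the
meshes be transversal in $U$, and let $h$ be small.
\begin{enumerate}
\item[(a)] If $U=\omega\times(t',t'')$, then for every $g\in L^2(\omega)^2$,
\[
\tn{I-I_h}+h^k\|g\|\asymp\inf_{v\in G_h}\tn{I-v}+h^k\|g\|\asymp\kappa(\eps).
\]
\item[(b)] Let $U$ be as in (a), let the mesh sizes be $h_j\asymp2^{-j}$, and
let $0<s<k+1$. Then $\|I-I_h\|_\Omega=O(h^{sk/(k+1)})$ if and only if
$I_0,I_1\in B^s_{2,\infty}$.
\item[(c)] For general $U$, if $I_0,I_1\in BV\cap L^\infty$ and $I$ has an edge
in $U$, then $\|I-I_h\|_\Omega\asymp h^{k/(2k+2)}$ as $h\to0$, with constants
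depending on $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
All upper bounds follow from theorem \ref{thm:upper}. Let $f$ be the material
derivative of the solution with data $R_hg$. By theorem \ref{thm:reg},
$\|z-f\|_\Omega+h^{k+1}\|f\|_{H^{k+1}(\Omega)}\lesssim\kappa(h)$. For
$h\le\delta\le\eps$ we have $h\le\delta^{k+1}h^{-k}=(\delta/\eps)^{k+1}\le1$.
Lemma \ref{lem:rigid} therefore gives, for $v\in G_h$,
\begin{equation}\label{eq:Q}
\|I-\tilde v\|_{U'}+\delta^{k+1}\|\nabla^{k+1}\tilde v\|_{U'}\lesssim Q(v,\delta),
\end{equation}
where
\[
Q(v,\delta)=\|I-v\|_U
+(\delta/\eps)^{k+1}\big(\|D(I-v)\|_U+\kappa(h)+h^k\|g\|\big).
\]
The weight $t(1-t)$ is bounded below on $U$. So for $0<\eta<1$ and
$h\le\eta\eps$, theorem \ref{thm:upper} gives
\begin{equation}\label{eq:Qh}
Q(I_h,\eta\eps)\lesssim\|I-I_h\|_\Omega+\eta^{k+1}\kappa(\eps),
\end{equation}
with a constant independent of $\eta$.

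For (a) and (b), let $U'$ be a smaller strip. Choose times $t_1$ and $t_2$ in
its first and last thirds at which the spatial norms corresponding to
\eqref{eq:Q} are $\lesssim Q(v,\delta)$. Since $\|I(t_i)\|\lesssim\|g\|$ and
$\delta^{k+1}\|g\|\le Q(v,\delta)$, we get
\[
\|I(t_i)-\tilde v(t_i)\|+\delta^{k+1}\|\tilde v(t_i)\|_{H^{k+1}}
\lesssim Q(v,\delta).
\]
Let $g'$ be the preimage of $(\tilde v(t_1),\tilde v(t_2))$ under the
isomorphism of theorem \ref{thm:reg}(a). Using $g'$ in \eqref{eq:K} gives
\begin{equation}\label{eq:conv}
\kappa(\delta)\lesssim Q(v,\delta)\qquad(h\le\delta\le\eps).
\end{equation}

(a) For $\delta=h$, the term $\kappa(h)$ on the right of \eqref{eq:conv} carries
a factor $h$ and can be absorbed. Hence
$\kappa(h)\lesssim\tn{I-v}+h^{k+1}\|g\|$. Inserting this in \eqref{eq:conv} with
$\delta=\eps$ gives $\kappa(\eps)\lesssim\tn{I-v}+h^k\|g\|$.

(b) Suppose that $\|I-I_h\|_\Omega=O(\eps^s)$. For each small $\delta$ there is
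a mesh with $\delta\le\eps\lesssim\delta$. By \eqref{eq:conv} and \eqref{eq:Qh},
\[
\kappa(\eta\delta)\le\kappa(\eta\eps)\le C_1\delta^s+C_2\eta^{k+1}\kappa(\delta)
\qquad\text{for }\delta\le\delta_0(\eta),
\]
with $C_2$ independent of $\eta$. Fix $\eta$ such that
$C_2\eta^{k+1}\le\eta^s/2$. The numbers
$\beta_j=\kappa(\eta^j\delta_0)/(\eta^j\delta_0)^s$ satisfy
$\beta_{j+1}\le C_1\eta^{-s}+\beta_j/2$, so they are bounded. Thus
$\kappa(\delta)=O(\delta^s)$.

(c) Let $U'$ be a small neighbourhood of the point on the edge, and consider the
forward difference of $I$ of order $k+1$ with step $\delta e_1$. Near the point,
on the layer $\chi-\delta<x_1<\chi$, its modulus is at least half the jump. This
layer has volume $\asymp\delta$. On the other hand, the $L^2$ norm of the
difference on the layer is bounded by a multiple of the left-hand side of
\eqref{eq:Q}. With $\delta=\eta\eps$, \eqref{eq:Qh} gives
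\[
(\eta\eps)^{1/2}\le C\big(\|I-I_h\|_\Omega+\eta^{k+1}\eps^{1/2}\big).
\]
Fixing $\eta$ small proves that $\|I-I_h\|_\Omega\gtrsim\eps^{1/2}$. \qed
\end{proof}

\subsubsection{Examples for fixed $u$}

The first example illustrates theorem \ref{thm:lower}. The other two show the
limits of theorem \ref{thm:main}.

\begin{example}
In example 0 of \cite{BC}, $d=1$ and the indicator of an interval moves with
velocity $u=-0.2$. Meshes of squares, whether or not cut along a diagonal, are
transversal to $\bbf$. For $k=1$ and data as in theorem \ref{thm:upper}, the
$L^2$ error is therefore of exact order $h^{1/4}$. The orders tabulated in
\cite{BC} scatter around $0.2$.
\end{example}

\begin{example}[The weight]
Depauw \cite{De} constructed, up to time reversal, a bounded divergence-free
field for $d=2$ and a weakly continuous solution $\rho$ of $D\rho=0$ with
$|\rho|\le1$, $|\rho(0)|=1$ and $\rho(1)=0$. Theorems \ref{thm:main} and
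\ref{thm:stab} apply to this field. Replace $(x,t)$ by $(x,t)/\delta$, where
$1/\delta\ge2$ is an integer, and extend $u$ and $\rho$ by zero for $t>\delta$.
Take $g=(\rho(0),0)$. Approximating $I$ by smooth functions gives
$\langle\rho(s),I(s)\rangle=-\int_s^\delta\langle\rho,DI\rangle$ for
$0<s<\delta$. Letting $s\to0$, we get for $0\le\beta<1$
\[
1\le\Big(\int_0^\delta\|DI\|\Big)^2
\le\frac{\delta^{1-\beta}}{1-\beta}\int_0^\delta t^\beta\|DI\|^2\diff t .
\]
So the weight in \eqref{eq:main} cannot be replaced by $(t(1-t))^\beta$, even if
the constant is allowed to depend on $\|u\|_{L^\infty}$ as well as on $\Lambda$.
\end{example}

\begin{example}[The divergence]
Let $1\le p<\infty$ and $r(t)=(t(1-t))^{p+1}$. Let $\zeta$ be a smooth field
supported in the unit ball with $\zeta(y)=y$ for $|y|\le\frac12$, and let
$\phi\neq0$ be smooth and supported in $\{|y|<\frac12\}$. Put $u=r'\zeta(x/r)$
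and $I=\phi(x/r)$. Then $u$ is bounded, and so is
$\|\nabla u(t)\|_{L^p}^p\lesssim|r'/r|^pr^d$. The function $I$ is smooth in
$\Omega$, satisfies $DI=0$, and tends to zero in $L^2$ as $t\to0$ and $t\to1$.
Uniqueness therefore fails for some $u\in L^\infty(W^{1,p})$.
\end{example}

\subsection{Outer Problem}\label{sec:outer}

In this section $d\le3$ and $k=1$, so that $\eps=\sqrt h$. As in \cite{BC}, let
$V=H^3(\omega)^d$ with $\|w\|_V^2=\langle Lw,w\rangle$, where
$L=(1-\alpha^2\Delta)^3$ and $\alpha>0$. We write $D_u$, $I[u]$ and $I_h[u]$ to
show the dependence on the velocity, and compute $I_h[u]$ on either kind of mesh
from $g_h=P_hR_\eps g$. The reduced functional is
\[
J(u)=\frac12\int_0^1\|u\|_V^2\diff t+\sigma^{-2}\|D_uI[u]\|_\Omega^2,
\qquad u\in L^2(0,1;V).
\]
Let $\mathcal V_h$ consist of the fields that take values in the range of $R_h$
and are piecewise constant on a uniform partition of $(0,1)$ with step
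$\asymp h$. Define $J_h$ on $\mathcal V_h$ by replacing $I[u]$ with $I_h[u]$.

\begin{theorem}\label{thm:outer}
For every $g\in L^2(\omega)^2$ the functionals $J$ and $J_h$ have minimizers, and
\[
|\min J_h-\min J|\le C\kappa(\sqrt h)^2,
\]
where $C$ depends only on $\alpha$, $\sigma$, the regularity of the meshes and a
bound for $\|g\|$. The error is thus $O(h^s)$ for $H^s$ images, $0\le s\le2$, and
$O(h^{1/2})$ for images in $BV\cap L^\infty$. Every sequence of discrete
minimizers with $h\to0$ has a subsequence that converges in $L^2(0,1;V)$ to a
minimizer of $J$.
\end{theorem}
\begin{proof}
Constants in this proof have the stated dependence. Write $\kappa=\kappa(\eps)$
and $H=\|R_\eps g\|_{H^2}$, so that $h\|g\|+hH\lesssim\kappa$.

\emph{Step 1: existence} (cf.\ \cite{TY2}). By \eqref{eq:formula},
\[
\|D_uI[u]\|_\Omega^2=\int_\omega|I_1\circ\varphi_1-I_0|^2/\gamma_1 .
\]
If velocities converge weakly in $L^2(0,1;V)$, their flows converge uniformly
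\cite{DGM}. The flows are bounded in $C^{1,1/2}$ because $V\subset C^{1,1/2}$,
so they converge in $C^1$. Approximating $I_1$ in $L^2$ by continuous functions
shows that the integral above is weakly sequentially continuous in $u$. Hence
every minimizing sequence of $J$ has a subsequence converging weakly to a
minimizer. Its norms converge too, so the convergence is strong. Note that
$\min J\le J(0)\le2\sigma^{-2}\|g\|^2$. The functional $J_h$ is continuous and
coercive on a finite-dimensional space, so it also has a minimizer.

\emph{Step 2: a minimizer $u$ of $J$ satisfies assumption \ref{ass2} with
$m=3$.} We vary the pair $(u,I)$ in \eqref{eq:meta} by smooth changes of
variables, which are admissible by proposition \ref{prop:lip}. Put
$\ell=\frac12\|u\|_V^2+\sigma^{-2}\|z\|^2$. Reparametrizing time by a
diffeomorphism $\beta$ of $[0,1]$ gives the energy $\int_0^1\ell/\beta'$. Taking
$\beta(t)=t+\delta\psi(t)$ with $\psi\in C_c^\infty(0,1)$ shows that $\ell$ is
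constant. So $\ell=\min J$, and $u$ is bounded in $L^\infty(H^3)$.

Next let $w\in C_c^\infty(\Omega)^d$ and $X_t=\mathrm{id}+\delta w(\cdot,t)$.
The image $I\circ X^{-1}$ has material derivative $z\circ X^{-1}$ along
\[
u^\delta=\big(u+\delta\,\partial_tw+\delta(\nabla w)u\big)\circ X^{-1}.
\]
After a change of variables by $X_t$, the energy of this pair is a smooth
function of $\delta$. By the chain rule its derivative at $0$ is the time
integral of
\[
\langle u,\partial_tw\rangle_V+\sigma^{-2}\int_\omega z^2\diver w
+\mathcal B(u,w).
\]
Here $\mathcal B$ is a linear combination of integrals of components of
$\partial^{\beta_1}u\,\partial^{\beta_2}u\,\partial^{\beta_3}\nabla w$, with
$|\beta_1|\le3$ and $|\beta_2|+|\beta_3|\le3$. The product rule in Sobolev
spaces gives $|\mathcal B|\lesssim\|u\|_{H^3}^2\|w\|_{H^4}$. Since the
derivative vanishes,
\[
\Big|\int_0^1\langle Lu,\partial_tw\rangle\diff t\Big|
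\lesssim\int_0^1\|w\|_{H^4}\diff t .
\]
Thus $\partial_tLu$ is bounded in $L^\infty(H^{-4})$, and $\partial_tu$ is
bounded in $L^\infty(H^2)$.

\emph{Step 3: the effect of the discrete data.} Let $u$ lie in a bounded subset
of $L^2(0,1;V)$, and let $f\in G$ have trace $g_h$. We claim that
\begin{equation}\label{eq:pyth}
\|Df\|_\Omega^2=\|z\|_\Omega^2+\|Df-z\|_\Omega^2+O(\kappa^2).
\end{equation}
The remainder is $2\langle z,D(f-I)\rangle_\Omega$. By \eqref{eq:green}, it is a
combination of the terms
\[
\langle z(j)-R_\eps z(j),I_j-R_\eps I_j\rangle
+\langle z(j),R_\eps I_j-P_hR_\eps I_j\rangle,\qquad j=0,1 .
\]
Theorem \ref{thm:reg}(a) with $s=0$ and $s=2$ gives
$\|z(j)-R_\eps z(j)\|\lesssim\|g-R_\eps g\|+\eps^2H\lesssim\kappa$. So these
terms are $\lesssim\kappa^2+h^2\|g\|H\lesssim\kappa^2$.

\emph{Step 4: the upper bound.} Let $u$ minimize $J$, and let $u_h$ be its
orthogonal projection onto $\mathcal V_h$ in $L^2(0,1;V)$. This is the piecewise
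time average of $R_hu$, and its norm is at most that of $u$. Write
$w=u_h-u=w_1+w_2$ with $w_1=R_hu-u$. By step 2 and the embeddings
$H^2\subset L^\infty$ and $H^1\subset L^6$,
\[
\|w_1\|_{L^\infty(\Omega)}+\|w_2\|_{L^\infty(\Omega)}\lesssim h,\qquad
\|w_1\|_{L^\infty(L^6)}\lesssim h^2 .
\]
Let $\tilde I$ and $v=\Pi\tilde I$ be as in \eqref{eq:competitor} for the
velocity $u$, and put $\tilde z=D_u\tilde I$. The $L^2(\Omega)$ norms of
$D_uv-z$, $D_uv-\tilde z$, $\nabla(v-\tilde I)$ and $w\cdot\nabla v$ are all
$\lesssim\kappa$, and $h\|\tilde z\|_\Omega\lesssim\kappa$. Expanding
$D_{u_h}v=D_uv+w\cdot\nabla v$ and using \eqref{eq:pyth}, we get
\[
\|D_{u_h}v\|_\Omega^2=\|z\|_\Omega^2
+2\langle\tilde z\nabla\tilde I,w\rangle_\Omega+O(\kappa^2).
\]
By H\"older's inequality with exponents $2,3,6$, the contribution of $w_1$ is
$\lesssim h^2\|g\|H$. The field $w_2$ has mean zero on each time interval, so its
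contribution is
\[
\lesssim h^2\|\partial_t(\tilde z\nabla\tilde I)\|_{L^1(\Omega)}
\lesssim h^2\big(\|R_\eps g\|_{H^1}^2+\|g\|H\big)\lesssim h^2\|g\|H .
\]
Here we used $\partial_t\tilde z=-\diver(u\tilde z)$ and theorem \ref{thm:reg}.
Both contributions are $\lesssim\kappa^2$. Since $v$ has trace $g_h$, we
conclude that $\min J_h\le J_h(u_h)\le\min J+C\kappa^2$.

\emph{Step 5: the lower bound.} By step 4, the minimizers $u_h^*$ of $J_h$ are
bounded in $L^2(0,1;V)$. Applying \eqref{eq:pyth} to $u_h^*$ and $f=I_h[u_h^*]$
gives
\[
\min J\le J(u_h^*)\le\min J_h+C\kappa^2 .
\]
This proves the estimate. It also shows that $(u_h^*)$ is a minimizing sequence
for $J$, so step 1 gives the last assertion. \qed
\end{proof}

\section{Summary}\label{sec:summary}

Well-posedness of the inner problem depends on the divergence of the velocity
and does not require a flow. The reason is the monotonicity of
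$\langle I,DI\rangle$, which survives discretization on extruded meshes when the
velocity is bounded. For smooth velocities and transversal meshes, the error of
the method is governed by the smoothness of the images at the scale
$h^{k/(k+1)}$. The regularity theorem also yields convergence of a conforming
scheme for the outer problem in dimensions $d\le3$.

Several questions remain. We have not proved uniform stability on simplicial
meshes, which is why theorem \ref{thm:upper} filters the data there. Theorem
\ref{thm:outer} does not cover the non-conforming piecewise affine velocities
used in the computations of \cite{BC}, and we do not know whether its rate is
optimal. Finally, theorem \ref{thm:lower}(c) shows that a better order at edges
with these elements requires meshes that are graded or aligned with the flow.

\end{document}
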